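\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\mI}{\mathcal{I}}
\newcommand{\mU}{\mathcal{U}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\xo}{x_{\mathrm{o}}}
\newcommand{\yo}{y_{\mathrm{o}}}
\newcommand{\ui}{u^{[i]}}
\newcommand{\vi}{v^{[i]}}
\newcommand{\di}{d^{[i]}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{Data-driven sliding mode generation for linear systems of relative degree one: minimal control authority and a sharp threshold on the number of experiments}
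\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the control authority and the number of experiments needed for data-driven integral sliding mode control. The plant is an unknown linear system with $m$ inputs and outputs, invertible high-frequency gain, and matched perturbations of known bound. The data are initial output slopes, corrupted by an input disturbance of norm at most $\bar d$. Suppose that the symmetric convex hull of the test inputs contains the disturbance ball in its interior. Then a new law, built from dyadic increments of the sliding variable, matches the reference model exactly from a matched initial state. It works with every actuator whose convex hull contains the perturbation ball in its interior, a condition that is necessary, up to the boundary case, even when the model is known. For minimum-phase plants and small sampling periods $h$, the normalized error is $O(h)$, with a constant independent of the plant and of $m$. Memoryless laws need more authority: if $m$ is even, the disturbance is the only perturbation, and experiments and control share one amplitude limit, guaranteed stabilization is possible exactly when this limit exceeds $\sqrt2\,\bar d$. Finally, for test inputs of amplitude $R>\bar d$, the worst-case accuracy of deterministic sampled-data designs for integrator plants has a sharp threshold at $(1-\bar d^2/R^2)^{-m/2}$ experiments. At any larger exponential rate the normalized error is $O(h)$. At any smaller rate, and for a large enough fixed bound on the condition number, it is of order $mh$, as it is with no data at all.
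\end{abstract}

\section{Introduction}
When a plant is too poorly known to be modeled, its controller has to be designed from recorded experiments. The disturbances that the controller must reject are usually present during those experiments too, so that the data leave a whole set of plants possible. A guarantee has to cover all of them. Two resources then matter to the designer: the strength of the actuator and the number of experiments. This paper asks how much of each is needed to make a perturbed linear plant reproduce a reference model.

\subsection{From sufficient conditions to the limits of data-driven sliding mode generation}
Integral sliding mode control (ISMC) \cite{US96} adds to a nominal controller a discontinuous term that cancels matched perturbations from the initial time. When the model is known, any amplitude above the perturbation bound suffices. Data-based versions with state measurements have been developed for networks in \cite{SIFL25}.

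Our starting point is the output-feedback scheme of Riva, Incremona, Formentin and Ferrara \cite{RIFF26}. They observe that the integral sliding variable can be taken to be the mismatch between the outputs of the plant and of the reference model. The model then enters the discontinuous term only through the high-frequency gain $CB$. They also observe that experiments with matched disturbances confine the \emph{inverse} of $CB$ to a convex set. They enclose this set in an ellipsoid and use Petersen's lemma \cite{BDT22} to find a gain $K$ such that $(CB)K$ has a positive definite symmetric part.

This procedure is only sufficient. Its amplitude bound grows with the condition number of $CB$, and it is evaluated with an estimate in place of the true matrix. It is not known from \cite{RIFF26} which experiments make a design possible, or how many are needed. Related matrix inequality designs for a given polytope of input matrices \cite{CBRO24} are also sufficient conditions. Switching schemes \cite{OPH10} avoid experiments by searching online among candidate gains, at the cost of a transient.

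Exponential costs are known in neighboring problems. Worst-case $\ell_1$ identification requires experiments of length exponential in the model order \cite{DTT93,PT94}, by covering arguments similar to ours. Black-box control of unstable systems incurs a cost exponential in the dimension \cite{CH21}. Here the quantity of interest is the closed-loop matching error of the best controller, adaptive ones included, as a function of the number of prior experiments.

\subsection{Main contributions of the paper}
We keep the class of plants and the experiments of \cite{RIFF26}. Thus $CB$ is invertible, the initial state is matched, and the perturbation bounds are known. Let $\bar d$ bound the disturbance, let $\delta\ge\bar d$ bound the total matched perturbation in closed loop, and let $r$ be the inradius of the symmetric convex hull of the test inputs.

First, if $r>\bar d$, ignorance of $CB$ costs no control authority (Theorem \ref{th:main}). Exact matching is achieved with any amplitude $\rho>\delta$, and also with actuators that take finitely many values. For minimum-phase plants and fast enough sampling, the error bound, normalized by $\norm{CB}$, is independent of the plant and of $m$.

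Second, memory in the controller is essential for this (Theorem \ref{th:static}). Let the test inputs have amplitude at most $R$, and let $m$ be even. A memoryless stabilizing law of amplitude $\rho$ can be guaranteed for integrator plants if and only if
\[
(\bar d/R)^2+(\delta/\rho)^2<1 .
\]

Third, we find the exact exponential rate of the number of experiments needed for a worst-case accuracy independent of $m$ (Theorem \ref{th:threshold}). The lower bound covers all deterministic sequential choices of experiments and all deterministic causal sampled-data controllers. It holds already for integrator plants with a sufficiently large fixed bound on the condition number. For these plants, experiments below the critical rate improve the worst-case error by at most a constant factor.

The main new tool is Lemma \ref{le:dyadic}. It extends the estimate behind unit vector control and Blackwell's approachability theorem \cite{Bl56} to a controller that knows the geometry of the plant only up to a relative error, which may be arbitrarily close to one. The use of a tree of time scales was suggested by work on swap regret and calibration \cite{DDFG24,PR24,FGMS25}. Representing a vector as a combination of recorded data with small $\ell_1$ norm also appears in \cite{HD19}.

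\subsection{Outline of the paper}
Section \ref{sec:pf} describes the plant, the data and the problem. Section \ref{sec:law} constructs and analyzes the control law. Section \ref{sec:limits} proves the limits on memoryless laws and on the number of experiments. An example and conclusions follow in Sections \ref{sec:ex} and \ref{sec:concl}. Appendix \ref{app:nodata} treats control without data.

\section{Problem Formulation}\label{sec:pf}

\subsection{Notation}
A prime denotes transposition. The Euclidean norm and its induced matrix norm are $\norm{\cdot}$, while $\norm{\cdot}_1$ and $\norm{\cdot}_F$ are the $\ell_1$ and Frobenius norms. The closed unit ball of $\R^m$ is $\Ball$, and $\conv$ denotes the convex hull. The condition number of $G$ is $\norm{G}\norm{G^{-1}}$. Signals are measurable, and relations involving derivatives hold almost everywhere.

\subsection{Perturbed dynamics}
Consider the plant
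\begin{equation}\label{eq:plant}
\dot x=Ax+B(u+d),\qquad y=Cx,
\end{equation}
with $u,d,y\in\R^m$. The matrices and the order are unknown. Let $\yo$ be the known output of the reference model. Let $u_0$ be the unknown ideal input that produces $\yo$ when $d=0$, and let $\xo$ be the corresponding state. As in \cite{RIFF26}, we take $x(0)=\xo(0)$ and $u=\hat u_0+u_1$, where $\hat u_0$ comes from a given nominal design and $u_1$ is to be chosen. We assume the following, with $\bar d>0$ and $\bar d_0\geq0$ known.
\begin{itemize}
\item[(A1)] $\norm{d(t)}\le\bar d$ for all $t$.
\item[(A2)] $G:=CB$ is invertible.
\item[(A3)] $\norm{\hat u_0(t)-u_0(t)}\le\bar d_0$ for all $t$.
\end{itemize}
The total perturbation $w:=d+\hat u_0-u_0$ is bounded by $\delta:=\bar d+\bar d_0$.

Set $\sigma:=y-\yo$, which is the sliding variable of \cite{RIFF26} up to sign. With $Z:=G^{-1}$, $z:=Z\sigma$ and $\eta:=x-\xo-Bz\in\ker C$, one obtains
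\begin{equation}\label{eq:z}
\dot z=u_1+w+f,\qquad f:=ZCA(Bz+\eta),\qquad \dot\eta=(I-BZC)A(Bz+\eta),
\end{equation}
with $z(0)=0$ and $\eta(0)=0$. Hence, for each horizon $T$, there is a finite constant $\gamma_T$, depending on the plant, such that
\begin{equation}\label{eq:gamma}
\norm{f(t)}\le\gamma_T\max_{[0,t]}\norm{z},\qquad 0\le t\le T .
\end{equation}
The eigenvalues of $(I-BZC)A$ on $\ker C$ are the invariant zeros. If they have negative real parts, the plant is \emph{minimum phase}, and \eqref{eq:gamma} holds for all $t\ge0$ with a finite $\gamma_\infty$. The \emph{integrator plant} $G$ is the case $A=0$, $B=G$, $C=I$, for which $f=0$.

\subsection{Data and problem statement}
In experiment $i=1,\dots,N$, the input $\ui$ is applied to the plant at rest, and the initial output slope is recorded \cite[Sec.~4.2]{RIFF26}:
\begin{equation}\label{eq:data}
\vi=G(\ui+\di),\qquad \norm{\di}\le\bar d .
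\end{equation}
Let $U$ and $V$ be the matrices with columns $\ui$ and $\vi$, and define
\begin{equation}\label{eq:I}
\mI:=\{Z\in\R^{m\times m}:\norm{Z\vi-\ui}\le\bar d\ \text{ for all } i\},\qquad
r:=\min_{\norm{e}=1}\max_i|e'\ui| .
\end{equation}
A plant satisfying (A2) is \emph{consistent} if $(CB)^{-1}\in\mI$. The true plant is consistent. The number $r$ depends only on the test inputs, and it is the largest radius such that $r\Ball\subseteq\{Ug:\norm{g}_1\le1\}$.

The values available for $u_1$ form a compact set $\mU$ with
\begin{equation}\label{eq:U}
\rho\Ball\subseteq\conv\mU\subseteq\bar u\Ball .
\end{equation}
A plain amplitude limit corresponds to $\mU=\rho\Ball$ and $\bar u=\rho$. As usual in sliding mode theory, ideal solutions may use averaged values in $\conv\mU$. Exact matching forces $u_1=-w$. To reject every perturbation bounded by $\delta$, one therefore needs $\delta\Ball\subseteq\conv\mU$, even with a known model.

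\begin{problem}\label{pb}
From the data and the bounds, design $u_1$ so that $y\equiv\yo$ and $x\equiv\xo$ for every consistent plant. When the law is sampled with a small period $h$ and the plant is minimum phase, require $\norm{y-\yo}\le\Gamma\norm{CB}\bar u h$, with $\Gamma$ independent of the plant and of $m$. Determine how many experiments this takes.
\end{problem}

\subsection{The design based on Petersen's lemma}
The ellipsoid of \cite[Sec.~4.2]{RIFF26} is obtained by the S-procedure, with multipliers $\lambda_i\ge0$. By construction, it contains every $Z$ such that
\begin{equation}\label{eq:S}
\sum_i\lambda_i\big[(Z\vi-\ui)(Z\vi-\ui)'-\bar d^2I\big]\preceq0 .
\end{equation}
The design then seeks a matrix $W$ with $WZ+Z'W'\succ0$ on the whole ellipsoid. More data do not always make this feasible.

\begin{proposition}\label{pr:S}
If $\norm{\ui}\le\sqrt m\,\bar d$ and $\di=0$ for all $i$, then no such $W$ exists, whatever $N$ and the multipliers are.
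\end{proposition}
\begin{proof}
The trace of $\sum_i\lambda_i\ui(\ui)'$ is at most $m\bar d^2\sum_i\lambda_i$. So some unit vector $e$ satisfies $\sum_i\lambda_i(e'\ui)^2\le\bar d^2\sum_i\lambda_i$. The singular matrix $Z=(I-ee')G^{-1}$ has residuals $Z\vi-\ui=-ee'\ui$, and hence satisfies \eqref{eq:S}. The quadratic form of $WZ+Z'W'$ vanishes on its kernel.
\end{proof}

\section{The Proposed Dyadic ISMC}\label{sec:law}
The design has two steps. The data first provide a coarse inverse of $CB$, in general nonlinear. This map is then applied to increments of the sliding variable over several time scales.

\subsection{A data-based approximate inverse}
We call $\Psi:\R^m\to\R^m$ an \emph{approximate inverse with error} $s\in[0,1)$ if
\begin{equation}\label{eq:Psi}
\norm{\Psi(\xi)-Z\xi}\le s\norm{Z\xi}\qquad\text{for all }\xi\in\R^m,\ Z\in\mI .
\end{equation}
In particular $\Psi(0)=0$. No regularity of $\Psi$ will be needed.

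\begin{lemma}\label{le:inverse}
Let $r>\bar d$ and $s:=\bar d/r$. For each $\xi\in\R^m$ there is $g\in\R^N$ with
\begin{equation}\label{eq:g}
Vg=\xi,\qquad r\norm{g}_1\le\norm{Ug}.
\end{equation}
For any such choice, $\Psi(\xi):=(1-s^2)Ug$ is an approximate inverse with error $s$.
\end{lemma}
\begin{proof}
Write \eqref{eq:data} as $V=G(U+D)$, where the columns of $D$ have norm at most $\bar d$. Put $b:=G^{-1}\xi$. On the ball of radius $\norm{b}/(1-s)$, consider the set-valued map
\[
F(a):=\{\,b-Dg:\ Ug=a,\ r\norm{g}_1\le\norm{a}\,\}.
\]
Its values are nonempty by the definition of $r$. They are convex, and the graph is closed. Since $\norm{b-Dg}\le\norm{b}+s\norm{a}$, the map sends the ball into itself. Kakutani's theorem gives a fixed point $a=Ug=b-Dg$. Then $Vg=Gb=\xi$, which proves \eqref{eq:g}.

Now let $g$ satisfy \eqref{eq:g}, let $Z\in\mI$, and put $a:=Ug$ and $\zeta:=Z\xi$. Then
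\begin{equation}\label{eq:ball}
\norm{\zeta-a}=\norm{(ZV-U)g}\le\bar d\norm{g}_1\le s\norm{a}.
\end{equation}
Inequality \eqref{eq:Psi} follows from the identity
\[
\norm{(1-s^2)a-\zeta}^2-s^2\norm{\zeta}^2=(1-s^2)\big(\norm{\zeta-a}^2-s^2\norm{a}^2\big).\qedhere
\]
\end{proof}

\begin{remark}[Computation by convex programming]
Conditions \eqref{eq:g} involve only the data, but they are not convex. One may instead use the point $\Psi_1(\xi)$ of least norm in the convex set $\{Z\xi:Z\in\mI\}$, which solves a second-order cone program. Every point $\zeta$ of this set satisfies $\norm{\zeta-\Psi_1(\xi)}^2\le\norm{\zeta}^2-\norm{\Psi_1(\xi)}^2$. Moreover, \eqref{eq:ball} gives $\norm{\Psi_1(\xi)}\ge\frac{1-s}{1+s}\norm{\zeta}$. Thus $\Psi_1$ is an approximate inverse with error $2\sqrt s/(1+s)<1$.
\end{remark}

\subsection{The control law}
Fix $\tau>0$ and a depth $J\in\{1,2,\dots\}\cup\{\infty\}$. On each epoch $[n\tau,(n+1)\tau]$, use the local time $t\in[0,\tau]$ and restart the sliding variable with a linear transient function:
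\begin{equation}\label{eq:xi}
\xi(t):=\sigma(n\tau+t)-(1-t/\tau)\,\sigma(n\tau).
\end{equation}
Then $\xi(0)=0$ and $\xi(\tau)=\sigma((n+1)\tau)$. For $0\le t<\tau$, let $t_j:=2^{-j}\tau\lfloor2^jt/\tau\rfloor$ be the last point of the $j$-th dyadic grid not exceeding $t$. The proposed law is
\begin{align}
p(t)&:=\sum_{j=1}^{J}(1+s)^{j-1}\,\Psi\big(\xi(t_j)-\xi(t_{j-1})\big),\label{eq:p}\\
u_1(n\tau+t)&\in\argmin_{u\in\conv\mU}\ p(t)'u .\label{eq:u1}
\end{align}
For $\mU=\rho\Ball$, this is the unit vector law $u_1=-\rho\,p/\norm{p}$, with the usual set-valued meaning at $p=0$. If $s=0$, the sum telescopes and the model-based law is recovered. If $s>0$, shorter increments receive larger weights.

For finite $J$, the signal $p$ depends only on past samples of period $h=2^{-J}\tau$, and it is constant between them. A minimizer can be chosen in $\mU$ and held over each period, which gives an ordinary sampled-data controller. For $J=\infty$, the series converges along every closed-loop trajectory, as the next lemma shows.

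\subsection{Convergence analysis}
Throughout this subsection, $q:=(1+s)/2<1$.

\begin{lemma}\label{le:dyadic}
Let $\Psi$ satisfy \eqref{eq:Psi}, and let $Z\in\mI$. Let $\xi:[0,\tau]\to\R^m$ be absolutely continuous, with $\xi(0)=0$ and $\norm{Z\dot\xi}\le\Lambda$. Then $p$ in \eqref{eq:p} is well defined and, with the convention $q^\infty=0$,
\begin{equation}\label{eq:key}
\norm{Z\xi(\tau)}^2\le q^J\Lambda^2\tau^2+2\int_0^\tau p(t)'Z\dot\xi(t)\,dt .
\end{equation}
\end{lemma}
\begin{proof}
Let $Q_j$ be the sum of the squared norms of the increments of $Z\xi$ over the $2^j$ intervals of the $j$-th grid. Then $Q_0=\norm{Z\xi(\tau)}^2$ and $Q_j\le2^{-j}\Lambda^2\tau^2$.

Take an interval of the grid $j-1$, and let $a$ and $b$ be the increments of $\xi$ over its left and right halves. By \eqref{eq:Psi},
\[
2(Za)'Zb\le2\Psi(a)'Zb+2s\norm{Za}\norm{Zb},
\]
and therefore
\begin{equation}\label{eq:two}
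\norm{Za+Zb}^2\le(1+s)\big(\norm{Za}^2+\norm{Zb}^2\big)+2\Psi(a)'Zb .
\end{equation}
The function $\psi_j(t):=\Psi(\xi(t_j)-\xi(t_{j-1}))$ is zero on the left half and equals $\Psi(a)$ on the right half. So $\Psi(a)'Zb$ is the integral of $\psi_j'Z\dot\xi$ over the interval. Summing \eqref{eq:two} over the grid gives
\[
Q_{j-1}\le(1+s)Q_j+2\int_0^\tau\psi_j'Z\dot\xi\,dt .
\]
Multiply by $(1+s)^{j-1}$ and add over $j=1,\dots,J$. The sum telescopes, and $(1+s)^JQ_J\le q^J\Lambda^2\tau^2$ gives \eqref{eq:key} for finite $J$.

Finally, \eqref{eq:Psi} implies $\norm{\psi_j}\le(1+s)2^{-j}\Lambda\tau$. The $j$-th term of \eqref{eq:p} thus has norm at most $q^j\Lambda\tau$. The series converges uniformly, and we may let $J\to\infty$.
\end{proof}

The point of \eqref{eq:key} is that the controller knows $p$ exactly, while $Z\dot\xi$ is the control plus a bounded perturbation. The integrand can therefore be made nonpositive without knowing $Z$.

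\begin{theorem}\label{th:main}
Assume (A1)--(A3), $r>\bar d$, and \eqref{eq:U} with $\rho>\delta$. Let $\Psi$ be an approximate inverse with error $s<1$, such as that of Lemma \ref{le:inverse}. Apply \eqref{eq:xi}--\eqref{eq:u1} to any consistent plant with $x(0)=\xo(0)$.
\begin{itemize}
\item[(i)] If $J=\infty$, then for every $\tau>0$ the closed loop has exactly one state trajectory, namely $x\equiv\xo$. In particular, $y\equiv\yo$.
\item[(ii)] Let $J$ be the least integer with $q^{J/2}\le(\rho-\delta)/(4\bar u)$, and let $\tau=2^Jh$. Set
\begin{equation}\label{eq:Gamma}
\Gamma:=2^{J+1}\le4\Big(\frac{4\bar u}{\rho-\delta}\Big)^{\nu},\qquad \nu:=\frac{2}{1-\log_2(1+s)} .
\end{equation}
If the plant is minimum phase and $2\gamma_\infty\Gamma\bar uh<\rho-\delta$, then
\[
\norm{(CB)^{-1}(y(t)-\yo(t))}\le\Gamma\bar uh\qquad\text{for all }t\ge0 .
\]
Consequently, $\norm{y-\yo}\le\Gamma\norm{CB}\bar uh$.
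\end{itemize}
\end{theorem}
\begin{proof}
Put $\varepsilon:=(\rho-\delta)/2$. We begin with (ii), where $2\bar u\tau=\Gamma\bar uh$ and hence $2\gamma_\infty\bar u\tau<\varepsilon$. The inequality in \eqref{eq:Gamma} follows from the minimality of $J$. We show by induction on $n$ that
\begin{equation}\label{eq:ind}
\norm{z(n\tau)}\le\varepsilon\tau,\qquad \max_{[0,n\tau]}\norm{z}\le2\bar u\tau .
\end{equation}
This is true for $n=0$. Assume it for $n$.

During the next epoch, as long as $\norm{f}\le\varepsilon$, equation \eqref{eq:z} gives $\norm{\dot z}\le\bar u+\delta+\varepsilon\le2\bar u-\varepsilon$. Hence $\norm{z}\le2\bar u\tau$, and \eqref{eq:gamma} gives the strict bound $\norm{f}<\varepsilon$. Since $f$ is continuous, these bounds persist through the epoch. By \eqref{eq:xi},
\[
Z\dot\xi=u_1+e,\qquad e:=w+f+z(n\tau)/\tau,\qquad\norm{e}\le\delta+2\varepsilon=\rho .
\]
So $\norm{Z\dot\xi}\le2\bar u$. By \eqref{eq:U} and \eqref{eq:u1}, we have $p'u_1\le-\rho\norm{p}$, and thus $p'Z\dot\xi\le0$. Lemma \ref{le:dyadic} yields
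\begin{equation}\label{eq:end}
\norm{z((n+1)\tau)}\le2\bar u\tau q^{J/2}\le\varepsilon\tau .
\end{equation}
This proves \eqref{eq:ind}, and hence (ii).

For (i), the trajectory $x\equiv\xo$ is a solution, with $p=0$ and $u_1=-w\in\conv\mU$. Consider any other candidate solution on a horizon $T$. Choose an integer $l$ so large that $\tilde\tau:=2^{-l}\tau$ satisfies $2\gamma_T\bar u\tilde\tau<\varepsilon$.

Suppose that $z$ vanishes at all multiples of $\tilde\tau$ up to $k\tilde\tau$, and that $\norm{z}\le2\bar u\tilde\tau$ up to that time. On $[k\tilde\tau,(k+1)\tilde\tau)$, the transient term in \eqref{eq:xi} and the first $l$ terms of \eqref{eq:p} are then zero. The remaining terms equal $(1+s)^l$ times the signal \eqref{eq:p} of an epoch of length $\tilde\tau$ starting at $k\tilde\tau$. A positive factor does not affect \eqref{eq:u1}, so the preceding argument applies with $\tilde\tau$ in place of $\tau$. It gives $\norm{z}\le2\bar u\tilde\tau$ on this interval. Since $J=\infty$, the first inequality in \eqref{eq:end} gives $z((k+1)\tilde\tau)=0$.

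By induction, $\norm{z}\le2\bar u\tilde\tau$ on $[0,T]$. Letting $l\to\infty$ gives $z\equiv0$. Then $\eta\equiv0$ by \eqref{eq:z}, so $x\equiv\xo$.
\end{proof}

The same actuator can also supply the experiments.

\begin{corollary}\label{co:finite}
Assume (A1)--(A3). Let $\mU$ be a finite set whose convex hull contains $\delta\Ball$ in its interior. After one experiment with each value of $\mU$, the conclusions of Theorem \ref{th:main} hold, whatever admissible disturbances affected the experiments.
\end{corollary}
\begin{proof}
Condition \eqref{eq:U} holds with some $\rho>\delta$, and then $r\ge\rho>\delta\ge\bar d$.
\end{proof}

\section{Limits of Data-Driven Sliding Mode Design}\label{sec:limits}
Two questions remain: whether the memory in \eqref{eq:p} is needed, and whether fewer experiments would do.

\subsection{Memoryless laws}
A \emph{memoryless law} of amplitude $\rho$ is a relation $u_1\in\Phi(\sigma)$, where $\Phi$ is upper semicontinuous with nonempty compact convex values in $\rho\Ball$. This includes the Filippov regularization of every measurable feedback bounded by $\rho$, and so all unit vector and relay laws. The law \emph{stabilizes} the integrator plant $G$ if the origin of
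\[
\dot\sigma\in G\big(\Phi(\sigma)+\delta\Ball\big)
\]
is globally asymptotically stable, all solutions being considered.

\begin{theorem}\label{th:static}
Assume (A1)--(A3).
\begin{itemize}
\item[(i)] If $r>0$ and $(\bar d/r)^2+(\delta/\rho)^2<1$, one memoryless law of amplitude $\rho$ stabilizes all consistent integrator plants. It also gives $x\equiv\xo$ for every consistent plant with $x(0)=\xo(0)$.
\item[(ii)] Let $m$ be even, $\norm{\ui}\le R$ for all $i$, and $(\bar d/R)^2+(\delta/\rho)^2\ge1$. For the data $\vi=\ui$, no memoryless law of amplitude $\rho$ stabilizes all consistent integrator plants.
\item[(iii)] Let $r\le\bar d$. For every $G$, there are admissible disturbances in \eqref{eq:data} such that no memoryless law, of any amplitude, stabilizes all consistent integrator plants.
\end{itemize}
\end{theorem}
\begin{proof}
(i) Take $s$ and $\Psi$ from Lemma \ref{le:inverse}, and put $c:=\sqrt{1-s^2}$, so that $\rho c>\delta$. Squaring \eqref{eq:Psi} gives
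\[
2\Psi(\sigma)'Z\sigma\ge\norm{\Psi(\sigma)}^2+c^2\norm{Z\sigma}^2\ge2c\norm{\Psi(\sigma)}\norm{Z\sigma}.
\]
For $\sigma\ne0$, the vector $-\rho\Psi(\sigma)/\norm{\Psi(\sigma)}$ therefore belongs to
\[
\Phi(\sigma):=\{u\in\rho\Ball:\ u'Z\sigma\le-\rho c\norm{Z\sigma}\ \text{ for all }Z\in\mI\}.
\]
This map has a closed graph and convex values, and $\Phi(0)=\rho\Ball$. Along \eqref{eq:z}, wherever $z\ne0$,
\[
\tfrac{d}{dt}\norm{z}\le-(\rho c-\delta)+\norm{f}.
\]
For $f=0$, this gives global finite-time stability. For a general plant, suppose that $z=0$ on $[0,t_*]$. By \eqref{eq:gamma} and continuity, $\norm{f}<\rho c-\delta$ for some further time, during which $\norm{z}$ cannot increase. Hence $z\equiv0$ and $x\equiv\xo$.

(ii) If $\rho\le\delta$, the perturbation can cancel the control at every point. Otherwise, define $\alpha,\theta\in(0,\pi/2)$ by $\sin\alpha=\delta/\rho$ and $\theta=\pi/2-\alpha$. The hypothesis says that $R\sin\theta\le\bar d$. As $m$ is even, there is a skew-symmetric orthogonal matrix $\Omega$. Put
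\[
M_\varphi:=\cos\varphi\,(I\cos\varphi+\Omega\sin\varphi),\qquad\text{so that}\qquad\norm{M_\varphi-I}=|\sin\varphi| .
\]
Both integrator plants $G_\pm:=M_{\mp\theta}^{-1}$ are consistent. For $u\in\rho\Ball$, the perturbation $w=(M_{\pm\alpha}-I)u$ has norm at most $\delta$, and
\[
G_\pm(u+w)=M_{\mp\theta}^{-1}M_{\pm\alpha}u=\pm(\cot\alpha)\,\Omega u .
\]
So the solutions of $\dot\sigma\in\pm(\cot\alpha)\Omega\Phi(\sigma)$ are closed-loop solutions for $G_\pm$. These two inclusions are time reversals of each other. If $G_+$ is stabilized, a solution of the first goes from a point $\sigma_0\ne0$ arbitrarily close to the origin. Its reversed arcs start arbitrarily close to the origin and reach $\sigma_0$. Thus $G_-$ is not stabilized.

(iii) Choose a unit vector $e$ with $|e'\ui|\le\bar d$ for all $i$, and let $\di=-ee'\ui$. The plants $G_1=G$ and $G_2=G(I-2ee')$ then produce the same data. Suppose that $\Phi$ stabilizes both.

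By the converse Lyapunov theorem for upper semicontinuous inclusions with compact convex values \cite{CLS98}, there are smooth, proper, positive definite functions $V_1,V_2$ with
\[
\nabla V_k(\sigma)'G_ku<0\qquad\text{for }\sigma\ne0,\ u\in\Phi(\sigma),\ k=1,2 .
\]
Hence no convex combination of $G_1'\nabla V_1$ and $G_2'\nabla V_2$ vanishes on the unit sphere, and the two fields have the same Brouwer degree on $\Ball$. The gradient of a smooth function has index one at a local minimum that is an isolated critical point \cite{Am82}. The two degrees are therefore the signs of $\det G_1$ and $\det G_2$. These signs differ, which is a contradiction.
\end{proof}

Finitely many test inputs of norm $R$ make $r$ as close to $R$ as desired. Parts (i) and (ii) thus give the exact condition stated in the introduction. For $R=\rho$, $\delta=\bar d$ and even $m$, memoryless design needs $\rho>\sqrt2\,\bar d$, whereas Theorem \ref{th:main} needs only $\rho>\bar d$.

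\subsection{The number of experiments}
We now allow arbitrary deterministic controllers and compare their accuracy at a given sampling period $h$. Consider integrator plants, with $\sigma(0)=0$ and $\delta=\bar d$, and fix $R>\bar d$ and $\rho>\bar d$.

A \emph{design} chooses $N$ test inputs of norm at most $R$, each of which may depend on the earlier outcomes. It then applies inputs of norm at most $\rho$, held over periods of length $h$. Each is a function of the data and of the samples of $\sigma$ observed so far. Define
\begin{equation}\label{eq:E}
\mE(m,N,\kappa):=\inf_{\text{designs}}\ \sup\ \frac{\norm{\sigma(t)}}{\norm{G}\,\bar d\,h}.
\end{equation}
The supremum is over $t\ge0$, all invertible $G$ with condition number at most $\kappa$, and all admissible disturbances, both in the experiments and in closed loop. The first sampling period alone shows that the supremum is at least one, even if $G$ is known.

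\begin{theorem}\label{th:threshold}
Let $\beta\ge0$, $N_m:=\lfloor e^{\beta m}\rfloor$, and
\[
\beta^*:=-\tfrac12\ln\big(1-\bar d^2/R^2\big).
\]
\begin{itemize}
\item[(i)] If $\beta>\beta^*$, there is a constant $c_0$ such that $\mE(m,N_m,\infty)\le c_0$ for all large $m$.
\item[(ii)] If $\beta<\beta^*$, there are positive constants $c_1,c_2,\kappa_0$ such that, for all large $m$ and all finite $\kappa\ge\kappa_0$,
\[
c_1m\le\mE(m,N_m,\kappa)\le\mE(m,0,\kappa)\le c_2\kappa^2m .
\]
The lower bound holds even if the closed-loop amplitude is unrestricted.
\end{itemize}
The constants depend only on $\beta$, $R/\bar d$ and $\rho/\bar d$.
\end{theorem}
\begin{proof}
Write $b(a):=-\frac12\ln(1-a^2)$, so that $\beta^*=b(\bar d/R)$.

(i) Choose $a>\bar d/R$ and $\epsilon>0$ with $a+2\epsilon<1$ and $b(a+2\epsilon)<\beta$. Draw $N_m$ independent uniform unit vectors $\omega_i$, and let $\ui=R\omega_i$. For a fixed unit vector $e$ and $m\ge3$, the density of $|e'\omega_i|$ at $t\in[0,1]$ is at least $(1-t^2)^{(m-3)/2}$. Hence
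\[
\Pr\big(|e'\omega_i|\ge a+\epsilon\big)\ge\pi_m:=\epsilon\exp\big(-m\,b(a+2\epsilon)\big).
\]
Take an $\epsilon$-net of the unit sphere with at most $(3/\epsilon)^m$ points. The probability that some net point has $\max_i|e'\omega_i|<a+\epsilon$ is at most $(3/\epsilon)^m\exp(-N_m\pi_m)$. This tends to zero, since $N_m\pi_m$ grows exponentially.

For large $m$, some choice of test inputs therefore has $r\ge aR$. Fix this choice and apply Theorem \ref{th:main}(ii) with $s=\bar d/(aR)$, $\mU=\rho\Ball$ and $\gamma_\infty=0$. This gives $c_0=\Gamma\rho/\bar d$.

(ii) The middle inequality is immediate, and the last is Proposition \ref{pr:nodata}. For the first, fix a design. We use a resisting oracle in the manner of \cite{NY83}, in two steps.

\emph{Step 1: a large subspace is left undetermined.} Answer every experiment with $\vi=\ui$. This determines all the test inputs. Choose $a\in(0,\bar d/R)$ with $b(a)>\beta$.

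Let $P$ be the orthogonal projector onto a uniformly random subspace $E$ of dimension $k$, with $1\le k<a^2m$. For a fixed unit vector $\omega$, \cite[Lemma 2.2]{DG03} states that
\[
\Pr\big(\norm{P\omega}\ge a\big)\le\Big(\frac{a^2m}{k}\Big)^{k/2}\Big(\frac{(1-a^2)m}{m-k}\Big)^{(m-k)/2}.
\]
For $k=\lfloor\alpha m\rfloor$, the logarithm of the right side, divided by $m$, converges to
\[
\frac\alpha2\ln\frac{a^2}{\alpha}+\frac{1-\alpha}{2}\ln\frac{1-a^2}{1-\alpha}.
\]
This expression tends to $-b(a)$ as $\alpha\to0$. Fix $\alpha\in(0,a^2)$ for which it is less than $-\beta$. For large $m$, a union bound gives a subspace $E$ of dimension $k$ with $\norm{P\ui}\le aR$ for all $i$.

Put $\lambda:=\min\{1,\bar d/(aR)-1\}>0$ and $\kappa_0:=1/\lambda$. For an orthogonal map $O:E\to E$, define
\[
G_O:=\lambda^{-1}OP+(I-P).
\]
Its norm and its condition number both equal $\kappa_0$. Moreover,
\[
\norm{G_O^{-1}\vi-\ui}=\norm{(\lambda O^{-1}-I)P\ui}\le(1+\lambda)aR\le\bar d .
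\]
Thus every $G_O$ could have produced the data.

\emph{Step 2: the controller needs time to explore $E$.} Fix a unit vector $e\in E$. Let $u^{(0)},u^{(1)},\dots$ be the successive closed-loop inputs. For $j=0,\dots,k-2$, answer $u^{(j)}$ with the sample
\begin{equation}\label{eq:oracle}
\sigma((j+1)h)=\sigma(jh)+h(I-P)u^{(j)}+h\lambda^{-1}\big(OPu^{(j)}+\bar d\,e\big).
\end{equation}
Here $O$ is defined progressively, as a linear isometry from the span of $Pu^{(0)},\dots,Pu^{(j)}$ into $E\cap e^\perp$. Each extension is possible, because this span has dimension at most $k-1$.

At the end, choose a unit vector $e_*\in E$ orthogonal to the span. Set $Oe_*=e$, and complete $O$ to an orthogonal map of $E$. Then \eqref{eq:oracle} is exactly the response of the plant $G_O$ to the controller and to the constant disturbance $\bar d\,e_*$. For this plant,
\[
e'\sigma((k-1)h)=(k-1)\lambda^{-1}\bar d\,h=(k-1)\norm{G_O}\,\bar d\,h .
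\]
Hence $\mE(m,N_m,\kappa)\ge\lfloor\alpha m\rfloor-1$. No bound on the $u^{(j)}$ was used.
\end{proof}

\begin{remark}[Scope of the lower bound]
The data in Step 1 are the disturbance-free responses of the plant $G=I$. A better guarantee is therefore impossible on these data, even if no disturbance actually occurred. For integrator plants, a sampled record of $N$ periods is equivalent to $N$ experiments \eqref{eq:data}, so long trajectories do not help. The theorem concerns worst-case guarantees. It makes no claim about probabilistic guarantees for disturbances that are independent of random test inputs.
\end{remark}

\section{An Illustrative Example}\label{sec:ex}
Let $m=2$ and $\delta=\bar d$. Let $\mU$ consist of the six vertices of a centered regular hexagon of radius $1.3\,\bar d$, whose inradius is about $1.126\,\bar d$.

Since $1.3<\sqrt2$, Proposition \ref{pr:S} shows that the design based on Petersen's lemma is infeasible on all disturbance-free data from this actuator. By Theorem \ref{th:static}(ii), no number of experiments guarantees a memoryless stabilizing law either. Yet three experiments, one along each diagonal, give $r\approx1.126\,\bar d$. Theorem \ref{th:main}(i) then gives exact matching for every plant satisfying (A2), however ill-conditioned $CB$ is.

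The example also shows a limitation. Here $s\approx0.89$ and $\nu\approx24$, so the constant \eqref{eq:Gamma} is far too large to guide the choice of $h$. We do not claim that its dependence on the margins is optimal. With stronger test inputs the requirements are mild: $m$ orthogonal inputs of norm $R$ give $r=R/\sqrt m$, and $\nu\to2$ as $R/\bar d\to\infty$.

\section{Conclusions}\label{sec:concl}
We have studied data-driven ISMC for linear plants with invertible $CB$, a matched initial state and known perturbation bounds. The results are: (i) an approximate inverse of $CB$ whenever $r>\bar d$ (Lemma \ref{le:inverse}); (ii) exact model matching with any control authority above the perturbation bound, together with a plant-independent sampled accuracy for minimum-phase plants and small periods (Theorem \ref{th:main}); (iii) the exact amplitude condition for memoryless laws in even dimension (Theorem \ref{th:static}); and (iv) the critical exponential rate of experiments for worst-case accuracy independent of $m$ (Theorem \ref{th:threshold}). The bound $\bar d_0$ and the minimum-phase property remain assumptions, which the slope data do not certify. The optimal form of \eqref{eq:Gamma} and the memoryless threshold in odd dimension $m\ge3$ are left open.

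\appendix
\section{Control Without Data}\label{app:nodata}
The upper bound in Theorem \ref{th:threshold}(ii) follows from the classical perceptron argument \cite{No62}, applied to $G^{-1}$.

\begin{proposition}\label{pr:nodata}
If $\rho>\bar d$, then $\mE(m,0,\kappa)\le c_2\kappa^2m$, where $c_2$ depends only on $\rho/\bar d$.
\end{proposition}
\begin{proof}
Let $\varepsilon:=(\rho-\bar d)/2$ and $Z=G^{-1}$. The controller stores a matrix $\hat Z$, initially zero. If the current sample $\sigma$ is zero, it applies $u=0$ and keeps $\hat Z$.

Otherwise, it applies a vector $u$ of norm $\rho$ with $\hat Z'u=-\mu\sigma$ for some $\mu\ge0$. Such a vector always exists: if $\hat Z$ is singular, take $u\in\ker\hat Z'$. Let $\sigma^+$ be the next sample, and put $v:=(\sigma^+-\sigma)/h$. Then $\norm{Zv-u}\le\bar d$, so
\[
u'Zv\ge2\rho\varepsilon,\qquad0<\norm{v}\le2\rho\norm{G}.
\]

If $u'\hat Zv<\rho\varepsilon$, the controller adds $\varepsilon uv'/(\rho\norm{v}^2)$ to $\hat Z$. Since $u'(Z-\hat Z)v\ge\rho\varepsilon$, this update decreases $\norm{Z-\hat Z}_F^2$ by at least $\varepsilon^2/\norm{v}^2$. There are consequently at most $M:=4m\kappa^2\rho^2/\varepsilon^2$ updates, and $\norm{\hat Z}\le2\sqrt m\norm{Z}$ at all times.

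If instead $u'\hat Zv\ge\rho\varepsilon$, the matrix is kept. In this case $-\mu\sigma'v\ge\rho\varepsilon$ and $\mu\norm{\sigma}\le\rho\norm{\hat Z}$, so $\sigma'v\le-\varepsilon\norm{\sigma}/\norm{\hat Z}$. Expanding $\norm{\sigma+hv}^2$ shows that $\norm{\sigma^+}\le\norm{\sigma}$ whenever
\[
\norm{\sigma}\ge L:=4\sqrt m\,\kappa\rho^2\norm{G}h/\varepsilon .
\]

Within any period, $\sigma$ moves by at most $2\rho\norm{G}h$. Therefore $\norm{\sigma(t)}\le L+2(M+2)\rho\norm{G}h$ for all $t$. Dividing by $\norm{G}\bar dh$ proves the claim.
\end{proof}

\end{document}
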